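# Liquidity time scales in stochastic linear-quadratic control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Portfolio choice with quadratic utility and a small penalty $\lambda$ on the squared trading rate is a cheap control problem with multiplicative noise. We determine the small-$\lambda$ orders of all finite-horizon problems of this kind that have constant coefficients, a nonnegative quadratic running cost and no terminal weight. Once unobservable states are removed, no rank, stability or genericity condition is needed. For positive time to go, the Riccati solution, rescaled in a fixed basis by rational powers of $\lambda$, converges at a polynomial rate to a positive definite limit. The powers form the greatest fixed point of an explicit min-max operator, and they determine the order of every fast pole of the mean closed-loop dynamics. The time scales $\lambda^\theta$ that can occur are exactly those with $\theta$ rational in $(0,1/2]$, and the values of any stopping simple stochastic game can occur as exponents. We also identify the limiting problem, and show that a terminal weight can produce irrational exponents and iterated logarithms.**

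## I. Introduction

When control becomes cheap, one wants to know what the value converges to, at what rate, and how fast the optimal controller acts. Lim and Wimonkittiwat [1] studied these questions for an investor with one risky asset and market impact costs. They rewrote the loss relative to the Merton problem as a regulator problem without terminal weight, and found the liquidity time scale $(T-t)/\sqrt\lambda$. For noiseless regulators the general answer is classical, and the fast time scales are $\lambda^{1/(2k)}$ with $k$ an integer [2]–[5]. With multiplicative noise, expansions are available when the division into slow and fast variables is given in advance [6], [7], and the regularized values are known to converge [8] (see also [9]–[11] for tracking and portfolio problems). We know of no general theory. The difficulty is that noise feeds the value matrix back into the running cost, so the time scales depend on the unknown solution.

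This paper gives such a theory for constant coefficients, nonnegative running cost and zero terminal weight. It has three main results.

First, Theorem 5.1 gives the exact order of the Riccati solution in every observable direction, convergence of the rescaled solution, and the orders of all fast poles, for time to go bounded away from zero. Second, Theorem 5.2 identifies the limit as a problem of Merton type, in which certain states have become controls. Third, Theorem 5.3 shows that every time scale allowed by Theorem 5.1 occurs, by embedding simple stochastic games in regulators. A link between such games and parametric semidefinite programs was found in [12] under a genericity assumption. Here the problem is a differential equation and the matrices are arbitrary.

Section II formulates the problem and Section III defines the exponents. Section IV treats a discounted problem, from which Section V deduces the main results. Section VI returns to portfolio choice and shows why terminal weights must be excluded.

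## II. Cheap Control Problem

### Dynamics

Let $x\in\mathbb R^n$ be the state, $u\in\mathbb R^m$ the control, and $z=(x,u)$. Put $E=[I\ \ 0]$ and $F=[A\ \ B]$. For independent Brownian motions $w_j$ and constant matrices $C_j$ and $H$, consider
$$
dx=Fz\,dt+\sum_jC_jz\,dw_j,\qquad
P_\lambda(\tau)[x(0)]=\inf_u\mathbb E\int_0^\tau\big(|Hz|^2+\lambda|u|^2\big)dt. \tag{1}
$$
Controls are adapted and square integrable, $0<\lambda\le1$, and $P[x]=x^*Px$. The value $P_0$ at $\lambda=0$ is the decreasing limit of $P_\lambda$. The symbols $\lesssim$ and $\asymp$ denote inequalities, between numbers or quadratic forms, up to positive constants independent of small $\lambda$.

The largest subspace invariant under $A$ and the maps $x\mapsto C_j(x,0)$ on which $H(x,0)=0$ has no effect on the cost. We factor it out, and so assume throughout that (1) is *observable*. Then $P_1(\tau)\succ0$ for $\tau>0$, and $P_\lambda\succeq\lambda P_1$.

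### The market impact problem

Let $\pi_i$ be the dollar holding in an asset with volatility vector $\sigma_i$ and return $\mu_i=r+\sigma_i'\nu$, where $\nu$ lies in the span of the $\sigma_i$. For the utility $X-\eta X^2/2$ of terminal wealth, put $y=X-e^{-r(T-t)}/\eta$. Then
$$
d\pi_i=(u_i+\mu_i\pi_i)dt+\pi_i\sigma_i'dw,\qquad dy=ry\,dt+\sum_i\pi_i\sigma_i'(\nu\,dt+dw).
$$
Apply Itô's formula to $A_My^2$, where $A_M(t)=\eta e^{(2r-|\nu|^2)(T-t)}$. As in [1, Theorem 4.1], the loss relative to the Merton problem is
$$
W=\tfrac12\inf_u\mathbb E\int_0^T\Big(A_M(t)\Big|\sum_i\pi_i\sigma_i+\nu y\Big|^2+\lambda|u|^2\Big)dt. \tag{2}
$$
Since $A_M$ is bounded above and below, $W$ has the same order as the value of a problem (1).

### Riccati equations

For $P\succeq0$ define
$$
Q_P[z]=|Hz|^2+\lambda|u|^2+\sum_jP[C_jz],\qquad
\mathcal L(P)[z]=Q_P[z]+2\operatorname{Re}x^*PFz,
$$
and $\mathcal R(P)[x]=\min_u\mathcal L(P)[z]$. Fix $\beta_0$ so large that for $\beta\ge\beta_0$, with or without the noise,
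$$
\mathbb E\int_0^\infty e^{-\beta t}|x|^2dt\le C\Big(|x(0)|^2+\mathbb E\int_0^\infty e^{-\beta t}|u|^2dt\Big). \tag{3}
$$
We recall the following facts [13, Ch. 6], [14].

*Proposition 2.1:* Let $G\succeq0$ and $\beta\ge\beta_0$.

1. The value $S_\tau(G)$ of (1) with terminal weight $G$ solves $\dot P=\mathcal R(P)$, $P(0)=G$. The minimizer in $\mathcal R$ is the optimal feedback. For $G=0$ we write it as $u=K_\lambda(\tau)x$.
2. The value $J_\beta(G)$ of the infinite-horizon problem with running cost $e^{-\beta t}(|Hz|^2+\lambda|u|^2+\beta G[x])$ is the unique solution $P\succeq0$ of $\beta(P-G)=\mathcal R(P)$.

Uniqueness holds because any solution $P\succeq0$ is at least the cost of its own feedback and, by (3), at most the cost of any control.

Both $S_\tau$ and $J_\beta$ preserve order, and $S_\tau(cG)\preceq cS_\tau(G)$, $J_\beta(cG)\preceq cJ_\beta(G)$ for $c\ge1$. Put $P^\beta=J_\beta(0)$. For positive semidefinite $Y$, Itô's formula gives
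$$
\dot Y\preceq\mathcal R(Y)\ \Rightarrow\ Y(\tau)\preceq S_\tau(Y(0)),\qquad
\mathcal R(Y)\preceq\beta Y\ \Rightarrow\ P^\beta\preceq Y. \tag{4}
$$
Truncating the horizon gives
$$
P_\lambda(\tau)\preceq e^{\beta\tau}P^\beta,\qquad\text{and hence}\qquad P^\beta\gtrsim\lambda I. \tag{5}
$$
Let $\Psi(Q)$ be the value matrix of the noiseless problem $\dot x=Fz$ with cost $\int_0^\infty e^{-\beta t}Q[z]dt$. Comparing Riccati equations and using (4), we get
$$
P^\beta=\Psi(Q_{P^\beta}),\qquad \Psi(Q_G)\preceq G\ \Rightarrow\ P^\beta\preceq G. \tag{6}
$$

Two facts about semialgebraic functions will be used [15]. A function defined by a first-order formula in polynomial inequalities is semialgebraic. Near $0$ or $\infty$, a semialgebraic function of one variable either vanishes or is asymptotic to a nonzero constant times a rational power. In particular, $J_\beta(G)$ is semialgebraic in $(\lambda,\beta,G)$. This way of treating discounted values goes back to [16]. It does not apply to $P_\lambda(\tau)$ itself.

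## III. Liquidity Exponents

### Gradings

A *grading* is a function $a:\mathbb R^n\setminus\{0\}\to\mathbb R$, with $a(0)=\infty$, such that every set $\{a\ge t\}$ is a subspace. It has an *adapted basis* $(e_i)$, in which $a(x)=\min\{a_i:x_i\ne0\}$ with $a_i=a(e_i)$. In this basis put
$$
D_a[x]=\sum_i\lambda^{a_i}|x_i|^2 .
$$
A positive semidefinite matrix is at most $n$ times its diagonal. Hence $a\ge\tilde a$ implies $D_a\lesssim D_{\tilde a}$.

*Lemma 3.1:* Let $L_k$ be finitely many linear maps with trivial common kernel, let $c_k$ be real, and put $a(x)=\min\{c_k:L_kx\ne0\}$. For every nonincreasing $\mu\ge0$,
$$
\sum_k\mu(c_k)|L_kx|^2\asymp\sum_i\mu(a_i)|x_i|^2,
$$
with constants independent of $\mu$.

*Proof:* If $\mu$ is the indicator of $(-\infty,t]$, both forms have kernel $\{a>t\}$ and are therefore comparable. On the finite set $\{c_k\}$, every $\mu$ is a nonnegative combination of such indicators. ■

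### The exponent operator

Let $a$ be a grading with values in $[0,1]$. If the value matrix has order $D_a$, the order of the effective running cost is described by the grading
$$
b(z)=\begin{cases}0,&Hz\ne0,\\ \min\{1,\min_ja(C_jz)\},&Hz=0,\ z\neq0.\end{cases}
$$
Indeed, $Q_{D_a}[z]+\lambda|x|^2\asymp D_b[z]$ by Lemma 3.1.

Put $M(s)=sE-F$. Laplace transforms of noiseless trajectories from $x$ solve $M(s)\zeta(s)=x$. Let $\zeta$ be a real rational vector with expansion $\sum_kz_ks^k$ at infinity. For $\theta>0$ set
$$
v_\theta(\zeta)=\min_k\{b(z_k)-(2k+1)\theta\}=\min_i\{b_i-(2\deg\zeta_i+1)\theta\}.
$$
The second expression uses a basis adapted to $b$, and $\deg0=-\infty$. The cost of $\zeta$ at frequencies of order $\lambda^{-\theta}$ has order $\lambda^{v_\theta(\zeta)}$. Define
$$
(\mathcal Ta)(x)=\inf_{\theta>0}\ \max\{v_\theta(\zeta):\ M(s)\zeta(s)=x\}. \tag{7}
$$

One evaluates (7) from degrees of minors, a familiar tool in structural systems theory [17]. Write $M$ in the basis adapted to $b$. For each set $I$ of $n$ columns with $\det M_I\not\equiv0$, let $n_I=\deg\det M_I$ and $b_I=\sum_{i\in I}b_i$. Put
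$$
\varphi(\theta)=\max_I\,(b_I+2n_I\theta). \tag{8}
$$
Let $\theta_1<\dots<\theta_p$ be the positive breakpoints of $\varphi$, and let $\theta_0=0$, $\theta_{p+1}=\infty$. Choose a maximizer $I_k$ on the *band* $[\theta_k,\theta_{k+1}]$. Since $E$ has rank $n$, we have $n_{I_p}=n$. Let $\zeta^k(s;x)$ be the solution of $M\zeta=x$ supported on $I_k$. It is linear in $x$, and its nonzero entries have degrees in $[-n,n-1]$.

*Lemma 3.2:* Let $\theta>0$ lie in band $k$. Then $\zeta^k$ attains the maximum in (7). Moreover, if $|s|\asymp\lambda^{-\theta}$ and $\zeta\in\mathbb C^{n+m}$ satisfies $M(s)\zeta=x$, then $D_b[\zeta^k(s;x)]\lesssim D_b[\zeta]$.

*Proof:* With $I=I_k$, every solution satisfies
$$
\zeta^k_i=\zeta_i+\sum_{l\notin I}(M_I^{-1}M)_{il}\,\zeta_l,\qquad i\in I.
$$
By Cramer's rule, $(M_I^{-1}M)_{il}=\pm\det M_{I-i+l}/\det M_I$. By maximality of $I$, its degree is at most $(b_i-b_l)/(2\theta)$. Both claims follow. ■

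*Proposition 3.1:* The operator $\mathcal T$ acts on gradings with values in $[0,1]$. Starting from $a\equiv1$, its iterates decrease uniformly to its greatest fixed point $a^*$.

*Proof:* For $\theta$ in band $k$, the function $g_\theta(x)=v_\theta(\zeta^k(\cdot;x))$ is a grading. The uncontrolled solution $((s-A)^{-1}x,0)$ shows that $g_\theta\ge\theta$. Also $g_{0+}\le1$. Hence $\mathcal Ta=\inf_\theta g_\theta$ is a grading with values in $[0,1]$.

The bound $g_\theta\ge\theta$ forces $\zeta^p$ to be strictly proper, so $g_\theta$ increases on the last band. On each band it is concave in $\theta$, with slopes of modulus at most $2n$. Thus
$$
\mathcal Ta=\min\{g_{0+},g_{\theta_1},\dots,g_{\theta_p}\}. \tag{9}
$$

By (7), $\mathcal T$ preserves order and is nonexpansive in the supremum norm. So the iterates $a^k$ decrease to a grading $a^*$ that dominates every fixed point. For each $t$, the subspaces $\{a^k\ge t\}$ eventually equal $\{a^*\ge t\}$. Taking $t$ in a fine finite grid shows that the convergence is uniform. Hence $\mathcal Ta^*=a^*$. ■

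We call the numbers $a_i^*$ the *liquidity exponents*.

## IV. The Discounted Problem

*Lemma 4.1:* For every $\beta\ge\beta_0$ and $\varepsilon>0$, we have $P^\beta\gtrsim\lambda^\varepsilon D_{a^*}$.

*Proof:* Let $a$ be a grading with values in $[0,1]$. By Plancherel's theorem, a noiseless trajectory from $x$ with running cost $D_b$ has discounted cost
$$
\frac1{2\pi}\int D_b[\zeta(\beta/2+i\omega)]\,d\omega,\qquad M\zeta=x .
$$
Fix $\theta>0$ in band $k$, and keep only $\omega\in[\Omega,2\Omega]$, where $\Omega=\lambda^{-\theta}$. By Lemma 3.2 we may replace $\zeta$ by $\zeta^k$ at the price of a constant. Write
$$
\zeta_i^k(s;x)=\sum_lL_{il}(x)s^l\big/\det M_{I_k}(s),
$$
with $L_{il}$ linear. Rescale $s$ by $\Omega$ and use equivalence of norms on polynomials of degree below $n$. This gives
$$
\Psi(D_b)[x]\gtrsim\sum_{i,l}\lambda^{b_i}\Omega^{2(l-n_{I_k})+1}|L_{il}(x)|^2\asymp D_{g_\theta}[x].
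$$
Sum over $\theta\in\{\varepsilon/(2n),\theta_1,\dots,\theta_p\}$. By (9) and Lemma 3.1, $\Psi(D_b)\gtrsim\lambda^\varepsilon D_{\mathcal Ta}$ for small $\varepsilon>0$.

Now suppose that $P^\beta\gtrsim\lambda^\varepsilon D_a$ for all $\varepsilon>0$. By (3), (5) and (6),
$$
P^\beta\gtrsim\Psi(Q_{P^\beta}+\lambda E'E)\gtrsim\lambda^\varepsilon\Psi(D_b)\gtrsim\lambda^{2\varepsilon}D_{\mathcal Ta}.
$$
The supposition holds for $a\equiv1$ by (5), and hence for every iterate. Proposition 3.1 completes the proof. ■

For the upper bound, (6) requires an inequality with constant one. We obtain it by perturbing the weights in a strictly log-concave way.

*Lemma 4.2:* For some $\beta\ge\beta_0$, we have $P^\beta\lesssim D_{a^*}$.

*Proof:* Use the objects of Section III with $a=a^*$. For $\kappa>0$ put
$$
\mu(t)=\lambda^te^{\kappa(1-t^2)}\quad(0\le t\le1),\qquad G=\operatorname{diag}(\mu(a_i)).
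$$
In this proof, $C$ is independent of $\lambda$, $\kappa$ and large $\beta$. Since $\mu(0)\ge1$ and $\mu(1)=\lambda$, Lemma 3.1 gives $Q_G[z]\le C\sum_i\mu(b_i)|z_i|^2$.

Fix a vector $x$ of the basis adapted to $a$. Put $t=a(x)$, $\Lambda=e^{2\kappa t}/\lambda\ge1$ and $\Omega_k=\Lambda^{\theta_k}$. Then
$$
\mu(b_i)=\mu(t)\,\Lambda^{t-b_i}e^{-\kappa(b_i-t)^2}. \tag{10}
$$

We join the solutions $\zeta^k$ by causal filters. Let $f(s)=1-(1-(1+s)^{-n-1})^{n+1}$. Put $f_0=0$, $f_{p+1}=1$, and $f_k(s)=f(s/\Omega_k)$ for $1\le k\le p$. The functions $h_k=f_{k+1}-f_k$ sum to one. On $\operatorname{Re}s\ge0$,
$$
|h_k(s)|\le C\min\{1,\ |s|/\Omega_k,\ \Omega_{k+1}/|s|\}^{n+1},
$$
where the second entry is omitted for $k=0$ and the third for $k=p$.

The vector $\zeta=\sum_kh_k\zeta^k$ is strictly proper and solves $M\zeta=x$. Its poles are among the $-\Omega_k$ and the fixed zeros of the $\det M_{I_k}$. For large $\beta$ it is therefore the transform of a trajectory from $x$ with finite discounted cost. That cost is at most $C$ times a sum of terms
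$$
T_{ki}=\mu(b_i)\int|h_k(s)|^2|s|^{2\delta}d\omega,\qquad s=\beta/2+i\omega,\quad\delta=\deg\zeta_i^k>-\infty.
$$
Since $\mathcal Ta=a$, we have $b_i-(2\delta+1)\theta\ge t$ throughout band $k$. There are three cases.

- If $\delta\ge0$, then $k<p$ and $b_i>t$. The integral is at most $C\Omega_{k+1}^{2\delta+1}$. By (10), $T_{ki}\le C\mu(t)e^{-\kappa(b_i-t)^2}$.
- If $\delta<0$ and $b_i<t$, then $k\ge1$. The integral is at most $C\Omega_k^{2\delta+1}$, and (10) gives the same bound.
- If $\delta<0$ and $b_i\ge t$, then $T_{ki}\le C\mu(t)\int|s|^{-2}d\omega\le C\mu(t)/\beta$.

In the first two cases $b_i\ne t$. We can therefore fix $\kappa$ and $\beta$ so large that $\Psi(Q_G)[x]\le\mu(t)/n$ for every basis vector $x$. Then $\Psi(Q_G)\preceq G$, and (6) gives $P^\beta\preceq G\preceq e^\kappa D_{a^*}$. ■

From now on we work in a basis adapted to $a^*$, and write
$$
D=\operatorname{diag}(\lambda^{a_i^*}),\qquad \hat P=D^{-1/2}PD^{-1/2}.
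$$

*Proposition 4.1:* The liquidity exponents are rational. There are constants $\beta_1$, $C$ and an integer $q\ge1$ such that
$$
\beta^{-q}I\preceq\hat P^\beta\preceq CI\qquad(\beta\ge\beta_1,\ 0<\lambda\le1). \tag{11}
$$

*Proof:* The upper bound follows from Lemma 4.2, since $P^\beta$ decreases in $\beta$. By the two lemmas, the semialgebraic function $\lambda\mapsto P^\beta[e_i]$ has leading exponent $a_i^*$, which is therefore rational.

The least eigenvalue of $\hat P^\beta$ is then semialgebraic. For fixed $\beta$ it is $\gtrsim\lambda^\varepsilon$ for every $\varepsilon>0$, so its infimum over $\lambda\in(0,1]$ is positive. This infimum is a positive semialgebraic function of $\beta$, and so is at least $\beta^{-q}$ for large $\beta$. ■

## V. Asymptotic Expansions

We first transfer (11) to a finite horizon. The dyadic argument resembles that of Lebeau and Robbiano [18]; see [19] for a related use of large decay rates in stochastic controllability.

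*Lemma 5.1:* For all large $\beta$ and all $\lambda\in(0,1]$,
$$
P^\beta\preceq P_\lambda(\beta^{-1/2}). \tag{12}
$$
On each compact subset of $(0,\infty)$, we have $P_\lambda\asymp D$ and $0\preceq\dot P_\lambda\preceq LP_\lambda$, with $L$ independent of $\lambda$.

*Proof:* For $0<c\le1$ we have $\mathcal R(cP^\beta)\succeq c\beta P^\beta$. Applying (4) to $ce^{\beta\tau}P^\beta$ gives
$$
S_\tau(cP^\beta)\succeq P^\beta\quad\text{at }\tau=\beta^{-1}\log(1/c).
$$
By (11), $P^{2\beta}\succeq C^{-1}(2\beta)^{-q}P^\beta$. So once $P_\lambda$ dominates $P^{2\beta}$, it dominates $P^\beta$ after a further time $\beta^{-1}\log(C(2\beta)^q)$.

For fixed $\lambda$, we have $P_\lambda(1/\beta)\succ0$, while $P^{2^k\beta}\to0$ as $k\to\infty$. We can therefore start at a large $k$ and descend to $k=0$. The total time is at most
$$
\beta^{-1}+\sum_{k\ge0}(2^k\beta)^{-1}\log\big(C(2^{k+1}\beta)^q\big),
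$$
which is below $\beta^{-1/2}$ for large $\beta$. Since $P_\lambda$ is nondecreasing in $\tau$, this proves (12). With (5) and (11), it gives $P_\lambda\asymp D$.

Fix $\tau_0>0$. By the mean value theorem, the derivative of $\operatorname{tr}\hat P_\lambda$ is bounded, uniformly in $\lambda$, at some $\sigma\in[\tau_0/2,\tau_0]$ depending on $\lambda$. Thus $\dot P_\lambda(\sigma)\preceq LP_\lambda(\sigma)$, that is,
$$
P_\lambda(\sigma+h)\preceq(1+Lh+o(h))P_\lambda(\sigma).
$$
Applying $S_{\tau-\sigma}$ gives the same inequality at every $\tau\ge\sigma$. ■

To prove convergence, we approximate the flow by a semialgebraic scheme. The Thompson distance between positive definite matrices is
$$
d(Y,Z)=\log\min\{\rho:\ \rho^{-1}Z\preceq Y\preceq\rho Z\}.
$$
It is invariant under $P\mapsto\hat P$, and $J_\beta$ is nonexpansive for it by Section II. Its use for stochastic Riccati flows follows [20]. The next estimate is of Crandall–Liggett type [21].

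*Lemma 5.2:* Put $h=\beta^{-4}$, $Y_0=P^\beta$ and $Y_k=J_{1/h}(Y_{k-1})$. For $kh\le\tau_1$ and large $\beta$,
$$
d(Y_k,S_{kh}(Y_0))\le C/\beta,
$$
where $C$ depends only on $\tau_1$.

*Proof:* Let $Y(\tau)=S_\tau(Y_0)$. The functions $\rho_k(\tau)=\exp d(Y_k,Y(\tau))$ are locally Lipschitz. We claim that, for $k\ge1$ and almost every $\tau$,
$$
h\dot\rho_k\le\rho_{k-1}-\rho_k. \tag{13}
$$
Note first that if $\rho\ge1$, $Z\preceq\rho Y$ and $Zx=\rho Yx$, then $\mathcal R(Z)[x]\le\rho\mathcal R(Y)[x]$. This follows by comparing the terms of $\mathcal L$.

At a point of differentiability, suppose the distance is attained by a vector $x$ with $Y_kx=\rho_kYx$. Then
$$
h\dot\rho_k=-\frac{h\rho_k\dot Y[x]}{Y[x]}\le-\frac{(Y_k-Y_{k-1})[x]}{Y[x]}\le\rho_{k-1}-\rho_k.
$$
Otherwise it is attained with $Yx=\rho_kY_kx$, and
$$
h\dot\rho_k=\frac{h\dot Y[x]}{Y_k[x]}\le\rho_k\Big(1-\frac{\rho_k}{\rho_{k-1}}\Big)\le\rho_{k-1}-\rho_k.
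$$
This proves (13).

Since $\mathcal R(Y_0)=\beta Y_0$, (4) and the last step of Lemma 5.1 give $Y_0\preceq Y(\tau)\preceq e^{\beta\tau}Y_0$. Since $Y_0=J_{1/h}((1-\beta h)Y_0)$, we also have $Y_0\preceq Y_k\preceq(1-\beta h)^{-k}Y_0$.

Constants and the functions $\psi_c=e^{c\tau}(1+ch)^{-k}$ satisfy (13) with equality. Hence so does
$$
U=1+\beta^{-1}+\beta\sum_{c=\pm\beta}(\psi_{2c}-2\psi_c+1).
$$
As $\psi_{2c}\ge\psi_c^2$, we have $U\ge\max(\psi_\beta,\psi_{-\beta})$. So $\rho\le U$ when $k=0$ or $\tau=0$, and then everywhere by (13) and induction on $k$. At $\tau=kh\le\tau_1$, each $\psi$ in $U$ equals $1+O(\beta^{-2})$. Thus $U\le1+C/\beta$ there. ■

We can now state the main result. The quantities $b$, $\theta_k$ and $I_k$ are those associated with $a^*$.

*Theorem 5.1:* Consider any observable problem (1). The exponents $a_i^*\in[0,1]$ and the breakpoints $\theta_k$ are rational, and $\theta_k\le1/2$. The following hold as $\lambda\to0$, uniformly for $\tau$ in compact subsets of $(0,\infty)$.

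1. There are $\gamma>0$ and a locally Lipschitz function $\Pi(\tau)\succ0$ such that
$$
P_\lambda(\tau)=D^{1/2}\big(\Pi(\tau)+O(\lambda^\gamma)\big)D^{1/2}. \tag{14}
$$
2. For $k=1,\dots,p$, exactly $n_{I_k}-n_{I_{k-1}}$ eigenvalues $s$ of $A+BK_\lambda(\tau)$ satisfy
$$
-\operatorname{Re}s\asymp|s|\asymp\lambda^{-\theta_k}. \tag{15}
$$
The other $n_{I_0}$ eigenvalues remain bounded.

*Proof:* Rationality follows from Proposition 4.1 and (8).

*Part 1.* Let $\tau\in[\tau_0,\tau_1]$ and $k=\lceil\tau/h\rceil$, with $h$ and $Y_k$ as in Lemma 5.2. By (12),
$$
P_\lambda(kh)\preceq S_{kh}(Y_0)\preceq P_\lambda(kh+\beta^{-1/2}).
$$
Lemmas 5.1 and 5.2 therefore give
$$
d(P_\lambda(\tau),Y_k)\le C\beta^{-1/2} \tag{16}
$$
uniformly in $\lambda$. For large $\beta$, they also show that $\hat Y_0,\dots,\hat Y_k$ lie in the compact set
$$
\mathcal K_\beta=\{G:\beta^{-q}I\preceq G\preceq\beta^qI\}.
$$

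Let $\hat J_\lambda(G)=D^{-1/2}J_{1/h}(D^{1/2}GD^{1/2})D^{-1/2}$, and fix $\beta$. These maps are nonexpansive and send $\hat Y_0$ to $\hat Y_1$. So they map $\mathcal K_\beta$ into a fixed compact set of positive definite matrices. Being semialgebraic in $\lambda$, they converge pointwise as $\lambda\to0$, and by equicontinuity uniformly on $\mathcal K_\beta$. The matrix $\hat Y_0$ also converges.

Hence there is a largest $\lambda(\beta)\in(0,1]$ such that, for all $\lambda,\lambda'<\lambda(\beta)$ and $G\in\mathcal K_\beta$,
$$
\hat J_\lambda(G)\preceq(1+\beta^{-5})\hat J_{\lambda'}(G),\qquad \hat Y_0(\lambda)\preceq(1+\beta^{-5})\hat Y_0(\lambda').
$$
The function $\lambda(\beta)$ is semialgebraic, so $\lambda(\beta)>\beta^{-q'}$ for some $q'>0$ and all large $\beta$. There are $O(\beta^4)$ nonexpansive steps, and the errors add up to $O(1/\beta)$. With (16),
$$
d(\hat P_\lambda(\tau),\hat P_{\lambda'}(\tau))\le C\beta^{-1/2}\qquad(\lambda,\lambda'\le\beta^{-q'}).
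$$
This proves (14) with $\gamma=1/(2q')$. The properties of $\Pi$ follow from Lemma 5.1.

*Part 2.* Write $P=P_\lambda(\tau)$ and $K=K_\lambda(\tau)$. Let $R\succeq\lambda I$ be the control block of $Q_P$. Completing the square gives
$$
\mathcal L(P)[z]-\dot P[x]=R[u-Kx].
$$
Taking $u=0$ shows that $K=O(\lambda^{-1/2})$, so (15) will imply $\theta_k\le1/2$. On $\ker M(s)$ we obtain the return difference identity
$$
R[u-Kx]=Q_P[z]+2(\operatorname{Re}s)P[x]-\dot P[x]. \tag{17}
$$

Let $s=\alpha+i\omega$, where $2\alpha\ge\max(L,\beta_0)$ is fixed. For fixed $\beta>\max(2\alpha,\beta_1)$, the corresponding identity for $P^\beta$ gives $(\beta-2\alpha)P^\beta[x]\le Q_{P^\beta}[z]$ on $\ker M(s)$. Since $P\asymp P^\beta$, we have $P[x]\lesssim Q_P[z]$ there. Also $|x|=|(s-A)^{-1}Bu|\lesssim|u|$. Thus, uniformly in $\omega$,
$$
R[u-Kx]\asymp D_b[z]\quad\text{on }\ker M(s).
$$

Parametrize this kernel by $z=Z(s)u$, and take determinants of both forms in $u$. With $\chi(s)=\det(s-A-BK)$, the left side gives $\det R\,|\chi(s)|^2/|\det(s-A)|^2$. On the right, use the Cauchy–Binet formula. The minor of $Z$ complementary to $I$ equals $\det M_I/\det(s-A)$, up to sign and a fixed constant. Therefore
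$$
|\chi(s)|^2\asymp c(\lambda,\tau)\sum_I\lambda^{-b_I}|\det M_I(s)|^2
$$
for some $c(\lambda,\tau)>0$. Letting $\omega\to\infty$ shows that $c\asymp\lambda^{b_{I_p}}$.

Let $r_1\ge\dots\ge r_n$ list each $\lambda^{-\theta_k}$ with multiplicity $n_{I_k}-n_{I_{k-1}}$, followed by $n_{I_0}$ ones. By (8), for a fixed $\Omega_0$,
$$
|\chi(\alpha+i\omega)|\asymp\prod_l\max(|\omega|,r_l)\qquad(|\omega|\ge\Omega_0). \tag{18}
$$

Order the roots $s_l$ of $\chi$ by decreasing modulus. For $\Omega\ge\Omega_0$, choose $\omega\in[\Omega,2\Omega]$ at distance at least $\Omega/(2n+2)$ from every $\operatorname{Im}s_l$. Then (18) gives
$$
\prod_l\max(\Omega,|s_l|)\asymp\prod_l\max(\Omega,r_l),
$$
and this extends to all $\Omega\ge1$. Multiply by $\Omega^{j-n}$ and minimize over $\Omega\ge1$. We get $\prod_{l\le j}\max(1,|s_l|)\asymp\prod_{l\le j}r_l$ for each $j$. Hence $\max(1,|s_l|)\asymp r_l$.

It remains to treat the real parts. Each factor $|\alpha+i\omega-s_l|$ is $\lesssim\max(|\omega|,r_l)$, so (18) forces the reverse inequality for each factor. For an unbounded root with $|\operatorname{Im}s_l|\ge\Omega_0$, take $\omega=\operatorname{Im}s_l$ to get $|\operatorname{Re}s_l|\asymp r_l$. If $|\operatorname{Im}s_l|<\Omega_0$, this is immediate. Finally, (17) at an eigenvector gives $2\operatorname{Re}s_l\le L$, which fixes the sign. ■

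We note some consequences and limits of the theorem.

- For each $x\ne0$, the ratio $P_\lambda(\tau)[x]/\lambda^{a^*(x)}$ has a finite positive limit. The exponent does not depend on the horizon.
- $P_\lambda(\tau)-P_0(\tau)$ is bounded by a positive power of $\lambda$.
- The single liquidity time scale of [1] is replaced by the family $\tau/\lambda^{\theta_k}$.
- The matrix $\Pi$ is obtained as a limit and not in closed form. The layer near $\tau=0$ is not described.

### Relationship to the Merton problem

In the Merton problem the holdings are controls, whereas with market impact they are states. We now find which states become controls in general. For a subspace $V\subset\mathbb R^n$, let
$$
\mathcal Z(V)=\{z:\ Hz=0,\ Ez\in V,\ C_jz\in V\text{ for all }j\}.
$$
Start with $\mathcal N=0$, and apply the following steps until neither enlarges $\mathcal N$.

- *Fast step:* replace $\mathcal N$ by $\mathcal N+F\mathcal Z(\mathcal N)$.
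- *Slow step:* replace $\mathcal N$ by the largest $V$ such that $V=\mathcal N+E\{z\in\mathcal Z(V):Fz\in V\}$.

The largest $V$ exists because such subspaces are closed under sums. These steps extend the subspace constructions of [5]. The successive square roots in the next proof are as in Sturm's error bound [22].

*Theorem 5.2:* For an observable problem (1) and every $\tau>0$, we have $\ker P_0(\tau)=\{a^*>0\}=\mathcal N$. Every positive exponent is at least $2^{-\dim\mathcal N}$.

Moreover, $P_0$ is the value of the reduced problem with running cost $|Hz|^2$, whose state is $x$ modulo $\mathcal N$ and whose controls are $u$ and the $\mathcal N$-component of $x$. For $\tau>0$, its control weight $|Hz|^2+\sum_jP_0(\tau)[C_jz]$ vanishes only on controls that affect neither its dynamics nor its cost.

*Proof:* Write $P=P_\lambda$. Suppose that $|Px|\lesssim\delta|x|$ on the current $\mathcal N$, uniformly on $[0,\tau]$, where $\lambda\le\delta\le1$. Initially $\delta=\lambda$. We show that either step preserves this bound with $\sqrt\delta$ in place of $\delta$.

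The form $\mathcal L(P)$ is bounded, and it is nonnegative because $\dot P\succeq0$. For $z\in\mathcal Z(\mathcal N)$ we have $\mathcal L(P)[z]=O(\delta)$, so $\mathcal L(P)z=O(\sqrt\delta)$. The state component of this vector is $PFz+O(\delta)$. This handles the fast step.

For the slow step, write $V=\mathcal N\oplus V_1$, with a linear map $z(\cdot):V_1\to\mathcal Z(V)$ such that $Ez(x)=x$ and $Fz(x)\in V$. For unit $x\in V_1$,
$$
\dot P[x]\le\mathcal L(P)[z(x)]\lesssim\delta+\operatorname{tr}(P|_{V_1}).
$$
By Gronwall's lemma the form $P$ is $O(\delta)$ on $V$, so $Px=O(\sqrt\delta)$ there. There are at most $\dim\mathcal N$ enlargements. Hence $a^*\ge2^{-\dim\mathcal N}$ on the final $\mathcal N$.

Conversely, suppose that $x\notin\mathcal N$ and $a^*(x)>0$. By (11), for a fixed large $\beta$ there are trajectories from $x$ whose matrices $X_k=\mathbb E\int_0^\infty e^{-\beta t}zz'dt$ satisfy $HX_kH'\to0$. Itô's formula gives, with $t=1$ and $X=X_k$,
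$$
t\,xx'+FXE'+EXF'+\sum_jC_jXC_j'=\beta EXE'. \tag{19}
$$
Since $F\mathcal Z(\mathcal N)\subset\mathcal N$, all the maps descend to $\mathbb R^{n+m}/\mathcal Z(\mathcal N)$ and $\mathbb R^n/\mathcal N$. Work on these quotients. Divide by $1+\operatorname{tr}X_k$ and pass to a subsequential limit. We obtain (19) with $t\ge0$, $X\succeq0$, $t+\operatorname{tr}X=1$ and $HX=0$.

Let $V$ be the range of $EXE'$, and let $v\perp V$, so that $XE'v=0$. Evaluating the form (19) at $v$ gives $t\,x'v=0$ and $XC_j'v=0$. Applying the matrix (19) to $v$ then gives $EXF'v=0$. So every $z$ in the range of $XE'$ satisfies $Hz=0$, $C_jz\in V$ and $Fz\in V$, and the vectors $Ez$ fill $V$.

As the slow step does not enlarge $\mathcal N$, we have $V=0$. Then $t=0$, and $EX$, $C_jX$ and $HX$ all vanish. On the quotient this means $X=0$, a contradiction.

Trajectories of (1) project to trajectories of the reduced problem, so its value is at most $P_0$. For the reverse inequality, $0\preceq\dot P_\lambda\preceq CI$ on bounded intervals, so $P_0$ is Lipschitz. Integrating $\dot P_\lambda[x]\le\mathcal L(P_\lambda)[z]$ and letting $\lambda\to0$ gives the same inequality at $\lambda=0$, almost everywhere. It involves $x$, $Fz$ and $C_jz$ only modulo $\mathcal N$. By Itô's formula, every reduced trajectory therefore costs at least $P_0$. Finally, on the control space $\{Ez\in\mathcal N\}$ the stated weight has kernel $\mathcal Z(\mathcal N)$, which has no effect on the reduced problem. ■

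### Which time scales occur

A *simple stochastic game* is a finite directed graph with two sinks, labeled $0$ and $1$. Every other vertex has two successors and is of type min, max or average. The game is *stopping* if play reaches a sink almost surely under all strategies. Its values are then the unique assignment that equals the label at each sink, and the minimum, maximum or average of the successors' values elsewhere [23].

*Theorem 5.3:* For each stopping simple stochastic game there is an observable problem (1), with one state per vertex and all matrix entries in $\{0,1\}$, whose liquidity exponents are the values of the game. Over all observable problems (1), the possible exponents are exactly $\mathbb Q\cap[0,1]$, and the possible $\theta_k$ are exactly $\mathbb Q\cap(0,1/2]$. The least possible positive exponent in dimension $n$ is $2^{-n}$.

*Proof:* To *feed* a quantity $\xi$ into vertex $i$ means to add $\xi\,dw$ to $dx_i$, using a new Brownian motion. Drifts are zero unless specified. For a vertex $v$ with successors $i,j$, use the following construction.

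| Vertex | Construction | $\beta p_v$ |
|---|---|---|
| sink $0$ | running cost $x_v^2$ | $1$ |
| sink $1$ | running cost $(x_v+u_v)^2$ | $\lambda/(1+\lambda)$ |
| min | feed $x_v$ into $i$ and $j$ | $p_i+p_j$ |
| max | feed $x_v+u_v$ into $i$, and $u_v$ into $j$ | $p_i(p_j+\lambda)/(p_i+p_j+\lambda)$ |
| average | drift $u_v+\tilde u_v$; feed $x_v$ into $i$ and $j$, $u_v$ into $i$, $\tilde u_v$ into $j$ | $p_i+p_j-p_v^2\big(\frac1{\lambda+p_i}+\frac1{\lambda+p_j}\big)$ |

The operator $\mathcal R$ preserves diagonal matrices. So $P^\beta=\operatorname{diag}(p_v)$, and the last column is its Riccati equation.

If the maximizer always chooses $i$, every vertex still has a path to a sink. Going backward along it shows that $p_v>0$. The problem is therefore observable, and $p_v\asymp\lambda^{a^*(e_v)}\gtrsim\lambda$ for large $\beta$. The last three rows give
$$
p_v\asymp\max(p_i,p_j),\qquad p_v\asymp\min(p_i,p_j),\qquad p_v\asymp\sqrt{p_ip_j},
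$$
respectively. Thus the exponents solve the equations of the game.

The matrices $P_\lambda(\tau)$ and $A+BK_\lambda(\tau)$ are also diagonal. At an average vertex the pole has order $p_v/\min(p_i,p_j)\asymp\lambda^{-|a_i^*-a_j^*|/2}$. The symmetric random walk on $\{0,\dots,l\}$ has value $k/l$ at vertex $k$. An extra average vertex with successors $0$ and $k\ge1$ gives $\theta=k/(2l)$. Theorem 5.1 excludes all other values.

For the last claim, take running cost $|x|^2$, give $x_k$ the drift $u_k$, and feed $u_{k+1}$ into $x_k$ for $k<n$. Then $\beta p_k=1-p_k^2/(\lambda+p_{k-1})$ with $p_0=0$, so $p_k\asymp\lambda^{2^{-k}}$. This attains the bound of Theorem 5.2. ■

## VI. Examples

### Example 1

Consider (2) with $\ell$ assets driven by one Brownian motion. Assume that $\nu\ne0$, and that the $\sigma_i$ are distinct and different from $0$ and $-\nu$. Put
$$
\xi_1=\sum_i\sigma_i\pi_i+\nu y,\qquad \xi_j=\sum_i\sigma_i^{j-1}(\sigma_i+\nu)\pi_i\quad(j\ge2).
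$$
The diffusion coefficient of $\xi_j$ is $\xi_{j+1}$. By Vandermonde's determinant, $(\xi_1,\dots,\xi_\ell,y)$ are coordinates, and $\xi_1,\dots,\xi_{\ell+1}$ have trivial common kernel. In particular the problem is observable.

Let $a$ be diagonal in these coordinates, with $a_1\le\dots\le a_{\ell+1}$. Then $b$ has weights $(0,a_1,\dots,a_\ell)$ on the states and $1$ on the controls. The range of $B$ is $\{y=0\}$.

For $j\le\ell$, a constant control part alone solves $M\zeta=e_j$, with $v_\theta=1-\theta$. For every $j$, there is also a solution with state part $e_j/s+c(s)e_{\ell+1}$, where $\deg c\le-2$, and strictly proper control part. It is found by solving the $y$-row for $c$ and the other rows for the control, and it has $v_\theta=b_j+\theta$.

Conversely, a solution of $M\zeta=x$ has $v_\theta\le1-\theta$ unless its control part is strictly proper. In that case its state part begins with $x/s$, so $v_\theta\le b(x,0)+\theta$. If $x\notin\operatorname{range}B$, the state part cannot vanish, so $g_{0+}(x)\le b_{\ell+1}$. Hence
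$$
\mathcal Ta=\Big(\tfrac12,\ \tfrac{1+a_1}2,\ \dots,\ \tfrac{1+a_{\ell-1}}2,\ a_\ell\Big).
$$
Iterating from $a\equiv1$ preserves the ordering and reaches $a^*$ in $\ell+1$ steps. Theorem 5.1 gives
$$
W\asymp\sum_{j=1}^\ell\lambda^{1-2^{-j}}\xi_j^2+\lambda^{1-2^{-\ell}}y^2 .
$$
Redundant assets thus reduce the order of the loss for a suitable initial portfolio. Goodman and Ostrov [11] found this effect by formal asymptotics, for one option and proportional costs.

For $\ell=1$ and $y\ne0$, the loss has order $\sqrt\lambda$ even at the Merton position $\xi_1=0$. Expansions (28) and (32) of [1] therefore omit a term of that order. It is the cost of tracking a diffusing target, which appears in [9].

### Example 2

Theorem 5.1 fails for general terminal weights. Take $H=0$, terminal cost $x_1^2$, and
$$
dx_1=u\,dt+\sigma x_2\,dw_1,\qquad dx_2=u\,dw_2 .
$$
The Riccati equation is $\dot p_1=-p_1^2/(\lambda+p_2)$, $\dot p_2=\sigma^2p_1$, with initial value $(1,0)$. Its solution has
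$$
p_1(\tau)=\big(1+(1+\sigma^2)\tau/\lambda\big)^{-1/(1+\sigma^2)}.
$$
So every real exponent in $(0,1]$ occurs.

The rate need not be a power at all. Take $H=0$, states $x_0,y,x_1,\dots,x_l$, and terminal cost $\sum_{k=0}^lx_k^2$. Feed $y$ into $x_0$, so that the Riccati entry of $y$ is $\tau$. For $k\ge1$, give $x_k$ the drift $u_k$ and feed $u_k$ into $y$. For $k\ge2$, also feed $u_k$ into $x_{k-1}$. Then
$$
\frac1{p_1(\tau)}=1+\log\Big(1+\frac\tau\lambda\Big),\qquad
\frac1{p_{k+1}(\tau)}=1+\int_0^\tau\frac{dt}{\lambda+t+p_k(t)}.
$$

Let $L_k$ be the $k$-fold iterated logarithm of $1/\lambda$. We claim that $1/p_k\sim L_k$ uniformly on $[1/L_k,T]$. This is clear for $k=1$. Assume it for $k$. Since $p_k$ decreases, the integral is at most $\log(1+T/p_k(T))$. Restricting it to $t\ge1/L_k$ bounds it below by $\log(\tau L_k/4)$ for small $\lambda$. For $\tau\ge1/L_{k+1}$, both bounds are asymptotic to $L_{k+1}$, which proves the claim. Thus $p_l(T)\sim1/L_l$.

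## VII. Conclusion

For stochastic regulators with constant coefficients, nonnegative running cost and no terminal weight, the fixed point equation $a=\mathcal Ta$ determines the orders of the value and of the fast poles as control becomes cheap. Multiplicative noise enlarges the possible time scales from $\lambda^{1/(2k)}$ to all $\lambda^\theta$ with rational $\theta\in(0,1/2]$, and computing the exponents is at least as hard as solving a stopping simple stochastic game. Example 2 shows that the passage in [1] from a terminal objective to a running cost matters, since general terminal weights allow rates that running costs cannot produce. We leave open the classification of those rates and the description of the layer near $\tau=0$.
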